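# Solution Sets of Regular Hadamard Smooth Equations on ℓ₂ Are Exactly the Polish Absolute Retracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to homeomorphism, the solution sets of the equations $F(x)=0$ in which $F:\ell_2\to\ell_2$ is Lipschitz and Hadamard smooth and the derivatives of $F$ have uniformly bounded inverses. They are exactly the separable, completely metrizable absolute retracts. A segment, a tripod and the Hilbert cube all occur, whereas Fréchet smoothness forces a single point. The construction passes through an inequality satisfying the subgradient criterion for error bounds. We give an application to constrained minimization.

## 1. Introduction

Let $F:X\to Y$ be a Lipschitz, Gâteaux differentiable mapping between Banach spaces, and let $S$ be the solution set of the equation
$$F(x)=0. \tag{1}$$
Suppose that every derivative $F'(x)$ is bijective and that
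$$\|F'(x)^{-1}\|\le M\quad\text{for all }x\in X. \tag{2}$$
If $F$ is continuously Fréchet differentiable, then $S$ is a single point by the Hadamard–Lévy theorem (see [18]).

Variational analysis also works with the weaker notions of smoothness attached to a bornology. In that setting Ngai and Théra [17] derived error bounds and an implicit multifunction theorem from a lower bound on subgradients. They recovered a single-valued smooth implicit function when the unknown is a real number. For an unknown in a Banach space, Ekeland's theorem [10] shows that $S\neq\emptyset$ and $d(x,S)\le M\|F(x)\|$. Ekeland and Séré [11] proved a local surjection theorem with a continuous right inverse. For continuously Gâteaux differentiable mappings satisfying (2), Hamamdjiev and Zlateva [12] obtained continuous right inverses on compact sets, and global invertibility under additional conditions. These results produce solutions, but they do not say which sets $S$ can occur.

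We answer this question in $\ell_2$ (Theorem 5.1). *A topological space is homeomorphic to the solution set of (1), for some Lipschitz and Hadamard smooth $F:\ell_2\to\ell_2$ satisfying (2), if and only if it is a separable, completely metrizable absolute retract.* So the solution set need not be a point, or even a topological manifold. It can have end points and branch points, and it can be compact of any dimension. Moreover, invertibility of the derivative imposes no topological restriction beyond what uniform surjectivity already imposes. For comparison, the minimizer sets of $C^\infty$ globally Polyak–Łojasiewicz functions on Euclidean spaces are, up to diffeomorphism, the contractible manifolds [6].

Necessity follows from a standard flow argument, and our contribution is the converse. Several earlier ideas enter its proof. Retractions with linear displacement, and their relation to subgradient bounds, come from [2, 8]. Bounded curves without accumulation points were used in [4], and an auxiliary periodic variable is familiar from Mather's trick [15]. We also use fast spirals in the manner of Nash [16] and Assouad [1], and rotations through infinitely many coordinates as in Ives and Preiss [13].

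Section 2 fixes the notation and proves necessity. In Section 3 we realize an absolute retract by one inequality with an error bound. Section 4 converts the inequality into an equation. In Section 5 we make this equation smooth on its solution set and remove the kernel of its derivative. Two applications close the paper.

## 2. Preliminaries

Hilbert spaces are real and separable, and $|\cdot|$ denotes the norm of a vector. The letters $C,c$ denote positive absolute constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The classes $C^k$ are understood in the Fréchet sense. Operators $T_i$ are *uniformly surjective* if, for some $M$, every $y$ has a preimage of norm at most $M|y|$ under each $T_i$.

A Lipschitz mapping $F$ is *Hadamard smooth* if it is Gâteaux differentiable and $x\mapsto F'(x)\xi$ is norm continuous for every $\xi$. For Lipschitz mappings this is smoothness with respect to the Hadamard bornology, or equivalently the Gâteaux bornology. We call $F$ *regular* if it is Lipschitz, Hadamard smooth and satisfies (2).

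A *Polish absolute retract* is a nonempty, separable, completely metrizable absolute retract. Every such space is homeomorphic to a retract of $\ell_2$, and every retract of a separable Banach space is such a space [5, 9].

**PROPOSITION 2.1.** *Let $F:X\to Y$ be a Lipschitz, Hadamard smooth mapping between Banach spaces with uniformly surjective derivatives. Then $S=F^{-1}(0)$ is a retract of $X$.*

*Proof.* At $x\notin S$ choose $v$ with $|v|\le M$ and $F'(x)v=-F(x)/|F(x)|$. A partition of unity gives a locally Lipschitz field $v$ on $X\setminus S$ such that
$$|v(x)|\le M,\qquad \big|F'(x)v(x)+F(x)/|F(x)|\big|\le 1/2 .$$
Along its trajectories $|F|$ decreases at rate at least $1/2$. The maximal trajectory from $x$ therefore has finite duration and length at most $2M|F(x)|$. Its end point $r(x)$ lies in $S$ by maximality. Put $r(x)=x$ on $S$. The bound $|r(x)-x|\le 2M|F(x)|$ gives continuity on $S$. At any other point, follow the trajectory until $|F|$ is small, and combine this bound with continuous dependence on initial data. □

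A Lipschitz function $f$ on a Hilbert space has *slope at least $m$* at $x$ if its Clarke derivative satisfies $f^\circ(x;v)\le -m$ for some unit vector $v$. Equivalently, all its Clarke subgradients at $x$ have norm at least $m$ [7]. By [17, Corollary 3.1], if $f\ge0$ has slope at least $m>0$ outside its zero set $S$, then
$$d(x,S)\le f(x)/m\quad\text{for all }x. \tag{3}$$

Every open cover of an open set $O$ in a Hilbert space admits subordinate Lipschitz $C^\infty$ functions $\varphi_1,\varphi_2,\dots$, locally finite in $O$, with $\sum\varphi_j^2=1$ on $O$. Indeed, cover $O$ by small open balls $B_j$. Take bumps $\vartheta_j$ equal to $\pi/2$ on $B_j$ and supported in the doubled balls, and put $\varphi_j=\sin\vartheta_j\prod_{i<j}\cos\vartheta_i$.

**LEMMA 2.1.** *Let $f\ge0$ be $\ell$-Lipschitz on a Hilbert space, with zero set $S$. There is a $2\ell$-Lipschitz function $\tilde f$, of class $C^1$ outside $S$, with $f/2\le\tilde f\le2f$. If $f$ has slope at least $m>0$ outside $S$, we can also have $|\nabla\tilde f|\ge m/4$ there.*

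*Proof.* We prove the second assertion. For the first, take $m=\ell$ and omit what concerns $t$ and $v$.

Let $t(x)$ be the supremum of the radii $t\le1$ for which some unit vector $v$ satisfies $f^\circ(\cdot\,;v)\le-m/2$ on $B(x,t)$. This function is positive and continuous outside $S$. Choose the $\varphi_j$ on the complement of $S$ so that $t$ and $f$ are at least $t_j>0$ on $\operatorname{supp}\varphi_j$.

The Lasry–Lions regularizations [14]
$$f_\lambda(x)=\sup_z\inf_y\Big\{f(y)+\frac{|z-y|^2}{4\lambda}-\frac{|x-z|^2}{2\lambda}\Big\}$$
are $\ell$-Lipschitz and $C^1$, and they tend uniformly to $f$. Only points with $|y-x|\le6\ell\lambda$ matter in this formula. Choose $\lambda_j$ with $6\ell\lambda_j\le t_j/4$ and
$$(1+\operatorname{Lip}\varphi_j^2)\sup|f_{\lambda_j}-f|\le2^{-j}\min(m/4,\,t_j/2).$$
Put $\tilde f=\sum\varphi_j^2f_{\lambda_j}$ outside $S$ and $\tilde f=0$ on $S$. Then
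$$\nabla\tilde f=\sum\varphi_j^2\nabla f_{\lambda_j}+\sum(f_{\lambda_j}-f)\nabla\varphi_j^2,$$
and the second sum has norm at most $m/4$. Given $x\notin S$, take $v$ valid on $B(x,t(x)/2)$. Regularization preserves order and commutes with translations and with the addition of constants. Hence $\langle\nabla f_{\lambda_j}(x),v\rangle\le-m/2$ whenever $\varphi_j(x)\ne0$, and the assertions follow. □

We use two embeddings into the unit sphere. For a Hilbert space $E$, the map
$$\kappa(a)=e^{-|a|^2/2}\big(a^{\otimes n}/\sqrt{n!}\big)_{n\ge0}$$
takes values in a copy of $\ell_2$ and satisfies $\langle\kappa(a),\kappa(b)\rangle=e^{-|a-b|^2/2}$. It is injective and $C^\infty$, each of its derivatives is bounded, and $\kappa'(a)$ is an isometric embedding.

For a continuous $h:E\to[0,\infty)$ and $h(a)>0$, let $\kappa_h(a)$ be the function $t\mapsto\sqrt2\,h(a)e^{-th(a)^2}\kappa(\sqrt{2t}\,a)$ in $L^2((0,\infty);\ell_2)\cong\ell_2$. Then
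$$k(a,b):=\langle\kappa_h(a),\kappa_h(b)\rangle=\frac{2h(a)h(b)}{|a-b|^2+h(a)^2+h(b)^2}.$$
Thus $\kappa_h$ is continuous, $|\kappa_h|=1$, and
$$|\kappa_h(a)-\kappa_h(b)|\le1\ \Longrightarrow\ |a-b|\le2h(a). \tag{4}$$
If $h$ is $\varepsilon$-Lipschitz with $\varepsilon\le1/4$, and $h_0=h(b_0)>0$, then
$$k(a,b)=\Big(1+\frac{|a-b|^2}{2h_0^2}\Big)^{-1}+O(\varepsilon)\quad\text{for }|a-b_0|,\,|b-b_0|\le2h_0. \tag{5}$$

The next lemma provides a function $\Phi$ and a phase $\theta$. Wherever $\Phi$ cannot be decreased at a definite rate, the phase can be advanced without increasing $\Phi$.

**LEMMA 2.2.** *There are an open set $\Omega\subset B(0,2)\subset\ell_2$ and $C^\infty$ functions $\Phi:\ell_2\to[0,\infty)$, $\chi:\ell_2\to[0,1]$, $\theta:\Omega\to\mathbb R$, whose derivatives of each positive order are bounded on bounded sets, such that:*

(i) *$\operatorname{supp}\chi\subset\Omega$, and $\Phi(w)\le1+|w|^2$ with equality for $|w|\ge2$;*

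(ii) *at each point of $\Omega$, some unit vector $\xi$ satisfies $\langle\nabla\Phi,\xi\rangle\le0$ and $\langle\nabla\theta,\xi\rangle\ge1/2$;*

(iii) *at each $w$, either $|\nabla\Phi(w)|\ge c$ or $\chi=1$ near $w$.*

*Proof.* Let $\gamma(s)=\kappa(s)-\kappa(0)$ for $s\in\mathbb R$, and let $d(w)$ be the distance to this curve. The curve has unit speed and bounded derivatives, and $|\gamma(s)-\gamma(s')|$ is an increasing function of $|s-s'|$. So it has a uniform tubular neighborhood $\{d<3b\}$, with $0<b<1/30$. There the nearest point $\gamma(s(w))$ is unique, the functions $s$ and $d^2$ are smooth with bounded derivatives, and $\langle\nabla s,\gamma'(s)\rangle\ge1/2$.

Take a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $0\le\psi'\le1$, and $\psi'=1$ on $[1/2,\infty)$. Put
$$\Phi_1=1+|w|^2,\qquad\Phi_2=(d/b)^2,\qquad\Phi=\Phi_1-\psi(\Phi_1-\Phi_2).$$
Since $|w|\le\sqrt2+d$, we have $\Phi=\Phi_1$ near $\{d\ge2b\}$. In the tube, $\nabla\Phi$ is a convex combination of $\nabla\Phi_1$ and $\nabla\Phi_2$, and it equals $\nabla\Phi_2$ where $d\le b/2$.

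Let $\Omega$ be the union of $\{d<b/4\}$ and $\{b/3<d<3b,\ |s|>b/8\}$. On the first set put $\theta=s$ and $\xi=\gamma'(s)$. On the second put $\theta=-|s|$ and $\xi=-\operatorname{sign}(s)\gamma'(s)$. The vector $\gamma'(s)$ is orthogonal to $\nabla\Phi_2$, and $\langle\nabla\Phi_1,\gamma'(s)\rangle=2\langle\gamma(s),\gamma'(s)\rangle$ has the sign of $s$. This gives (ii).

Choose $\chi$ as a smooth function of $(d^2,s)$, supported in $\Omega$ and equal to $1$ near
$$\{d\le b/8\}\cup\{b/2\le d\le2b,\ |s|\ge b/4\}.$$
Outside this set there are three cases. If $b/8<d<b/2$, then $|\nabla\Phi|=2d/b^2$. If $d>2b$, then $|\nabla\Phi|=2|w|\ge4b$. If $b/2\le d\le2b$ and $|s|<b/4$, the unit vector $n=(w-\gamma(s))/d$ satisfies $\langle\nabla\Phi_1,n\rangle\ge2(d-|s|)\ge b/2$ and $\langle\nabla\Phi_2,n\rangle\ge1/b$. This gives (iii). □

## 3. Error Bounds and Solution Sets of Inequalities

The first step realizes an absolute retract by an inequality to which (3) applies.

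**THEOREM 3.1.** *Every Polish absolute retract is homeomorphic to the solution set $Z$ of an inequality $\rho(x)\le0$, where $\rho\ge0$ is a $C$-Lipschitz function on a Hilbert space which is of class $C^1$ and satisfies $|\nabla\rho|\ge1$ outside $Z$.*

The proof needs three lemmas.

**LEMMA 3.1.** *Every Polish absolute retract is homeomorphic to a closed nowhere dense subset $S$ of a Hilbert space $H$ which admits a continuous retraction $r:H\to S$ with $|r(x)-x|\le105\,d(x,S)$.*

*Proof.* Let the given space be the range $Z$ of a retraction $r_0$ of $\ell_2$. We define
$$j(z)=\big(2^{-n}\kappa_{h_n}(z)\big)_{n\ge0},\qquad z\in Z,$$
inductively, starting from $h_0\equiv1$. Let $j_n$ consist of the first $n$ components. Let $3h_n(a)$ be the supremum of the $t\le2^{-n}$ for which $j_n(r_0(B(a,t)))$ has diameter at most $2^{-n}$. Then $h_n$ is positive and Lipschitz. By (4),
$$|j(z)-j(z')|\le2^{-n}\ \Longrightarrow\ |z-z'|\le2h_n(z). \tag{6}$$
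So $j$ is continuous and $j^{-1}$ is uniformly continuous. Hence $S=j(Z)$ is a closed copy of $Z$. It lies in a sphere and has diameter less than $4$.

Write $d=d(\cdot,S)$. Following Dugundji [9], take a locally finite partition of unity $(\psi_i)$ on $H\setminus S$ subordinate to balls $B(x_i,d(x_i)/2)$. Choose $z_i\in Z$ with $|j(z_i)-x_i|\le2d(x_i)$, and put
$$r(x)=j\Big(r_0\Big(\sum\psi_i(x)z_i\Big)\Big).$$
If $\psi_i(x)>0$, then $|j(z_i)-x|\le5d(x)$. Fix one such point $z=z_i$.

Suppose $2^{-n-1}<10d(x)\le2^{-n}$ with $n\ge1$. By (6), $\sum\psi_i(x)z_i$ is within $2h_n(z)$ of $z$. Therefore
$$|r(x)-j(z)|\le2^{-n}+\sum_{m\ge n}2^{1-m}\le100\,d(x).$$
If $d(x)>1/20$, the same bound follows from the diameter of $S$. So $|r(x)-x|\le105\,d(x)$, and $r$ extends continuously by the identity on $S$. □

The retraction $r$ need not be Lipschitz. We compensate by recording the position $a$, with high accuracy, in a second variable $y$. Fix $\delta=10^{-4}$.

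**LEMMA 3.2.** *There is an absolute $\varepsilon\in(0,1/4)$ with the following property. If $h:H\to[0,\infty)$ is $\varepsilon$-Lipschitz and positive on a dense set, then the function*
$$V(a,y)=(1-\delta)|y|+\inf_{h(b)>0}\big\{|a-b|-\langle y,\kappa_h(b)\rangle\big\}$$
*on $H\times\ell_2$ has slope at least $\delta/2$ at every point where $y\ne0$ or $h(a)>0$.*

*Proof.* Fix $(a,y)$, and let $B$ be the set of $b$ attaining the infimum to within $\nu>0$. Near $(a,y)$ the infimum may be restricted to $B$. So it suffices to find a direction of decrease common to all $b\in B$.

If $y=0$, take $\nu=\delta h(a)$. For $b\in B$ we have $|a-b|\le\delta h(a)$, so $k(a,b)\ge1-\delta/2$ by (5). The direction $(0,\kappa_h(a))$ works.

Let $y\neq0$. Put $\hat y=y/|y|$, $s(b)=\langle\hat y,\kappa_h(b)\rangle$ and $\nu=\delta^2|y|/16$. The derivative in the direction $(0,-\hat y)$ associated with $b$ is $s(b)-1+\delta$. This direction works if $s\le1-2\delta$ on $B$. Otherwise fix $b_0\in B$ with $s(b_0)>1-2\delta$, and put $h_0=h(b_0)$. Call $b\in B$ *high* if $s(b)\ge1-20\delta$, and *low* otherwise.

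We claim that
$$|b-b_0|\le\delta h_0\quad\text{for every high }b. \tag{7}$$
Suppose not, and put $\tau=|b-b_0|^2/(8h_0^2)>\delta^2/8$. Both $\kappa_h(b)$ and $\kappa_h(b_0)$ are within $0.07$ of $\hat y$. So $\tau\le0.01$ by (4) and (5). Let
$$m=\tfrac12(b+b_0),\qquad e=\kappa_h(m)-\tfrac12\big(\kappa_h(b)+\kappa_h(b_0)\big).$$
Formula (5) gives
$$\langle\kappa_h(m),e\rangle=\frac{\tau}{1+\tau}+O(\varepsilon),\qquad|e|^2=\frac{6\tau^2}{(1+\tau)(1+4\tau)}+O(\varepsilon).$$
For small $\varepsilon$ we obtain $|e|\le3\tau$, then $|\hat y-\kappa_h(m)|\le0.1$, and then $\langle\hat y,e\rangle\ge0.6\tau$. Since $|a-\cdot|$ is convex, the expression in braces is smaller at $m$ than its average at $b$ and $b_0$ by at least $0.6\tau|y|>\nu$. This contradicts $b,b_0\in B$ and proves (7).

If all points of $B$ are high, then $k(b,b_0)\ge1-\delta/2$ on $B$, and the direction $(0,\kappa_h(b_0))$ works.

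Suppose finally that $b_1\in B$ is low. Then $|\kappa_h(b_1)-\kappa_h(b_0)|\ge18\delta$, so $|b_1-b_0|>8\delta h_0$ by (5). Also
$$|a-b_1|\le|a-b_0|-18\delta|y|+\nu\le|a-b_0|,$$
whence $|a-b_0|\ge4\delta h_0$. Let $u$ be the unit vector from $a$ towards $b_0$. By (7), moving in the direction $u$ near $a$ decreases the distance to every high point at rate at least $1/2$. In the direction $(4\delta u,-\hat y)$, the derivative is thus at most $-2\delta+\delta$ for high points and at most $4\delta-19\delta$ for low points. This direction has norm less than $2$. □

With $S\subset H$ as in Lemma 3.1, put $E=H\times\ell_2$ and $Z_0=S\times\{0\}$. For $z=(p,x)\in E\times E$ write
$$d(z)=d(x,Z_0),\qquad D(z)=|p-x|,\qquad N=d+D.$$
The function $N$ is $3$-Lipschitz and comparable to the distance to the diagonal copy of $Z_0$.

**LEMMA 3.3.** *There is an absolute $A\ge1$ with the following property. For each $\eta\in(0,1)$ there is an $A$-Lipschitz function $U\ge0$ on $E\times E$, of slope at least $1$ wherever $U>0$, such that*
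$$U\le AN,\qquad d\le A(U+\eta N).$$

*Proof.* Put $h=0$ on $S$. For $b\notin S$, let $h(b)/\varepsilon$ be the supremum of the $t\le d(b,S)$ such that
$$\operatorname{diam}r(B(b,t))\le\eta\inf_{B(b,t)}d(\cdot,S).$$
Then $h$ is $\varepsilon$-Lipschitz and positive outside $S$, and
$$|b'-b|\le2h(b)\ \Longrightarrow\ |r(b')-r(b)|\le\eta\,d(b,S). \tag{8}$$
For $p=(a,y)$ put $W(p)=[V(a,y)+\frac\delta4d(a,S)]_+$, and let $\Lambda=\{W=0\}$. Since $V(a,0)=0$, the points of $\Lambda$ with $y=0$ are those of $Z_0$. By Lemma 3.2, $W$ has slope at least $\delta/4$ outside $\Lambda$. Hence $d(p,\Lambda)\le CW(p)$ by (3).

Let $p\in\Lambda$ with $y\ne0$. As $V\ge-\delta|y|$, we have $d(a,S)\le4|y|$. As $V(p)\le0$, there is $b_p$ with
$$|a-b_p|\le2\delta|y|,\qquad\langle\hat y,\kappa_h(b_p)\rangle\ge1-2\delta.$$
Put $P_0(p)=(r(b_p),0)$, and let $P_0$ be the identity on $Z_0$. Then $|P_0(p)-p|\le C|y|$. For $p,p'\in\Lambda$ we have
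$$|P_0(p)-P_0(p')|\le C|p-p'|+5\eta\min(|y|,|y'|).$$
Indeed, if $|y-y'|\ge\max(|y|,|y'|)/10$, this follows from the preceding bound. Otherwise $|\hat y-\hat y'|\le1/5$, so $|\kappa_h(b_p)-\kappa_h(b_{p'})|\le1$, and we apply (4) and (8).

Take a maximal set $\Lambda_0\subset\Lambda$ whose distinct points satisfy $|p-p'|\ge\eta\min(|y|,|y'|)$. It contains $Z_0$, and each $p\in\Lambda$ is within $\eta|y|$ of it. On $\Lambda_0$ the map $P_0$ has an absolute Lipschitz constant $\ell$. By Kirszbraun's theorem [3], this restriction has an $\ell$-Lipschitz extension $P:E\to E$. On $\Lambda$ we have $d(Pp,Z_0)\le\ell\eta\,d(p,Z_0)$. Consequently
$$d(Pp,Z_0)\le\ell\eta\,d(p,Z_0)+CW(p)\quad\text{for all }p\in E.$$

Define
$$U(p,x)=|x-Pp|+\frac{4(\ell+1)}{\delta}W(p).$$
It is Lipschitz and vanishes on the diagonal of $Z_0$, and both inequalities follow. If $W(p)>0$, a direction of decrease for $W$ gives slope at least $1$. If $W(p)=0<U(p,x)$, move $x$ towards $Pp$. □

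*Proof of Theorem 3.1.* Put $\epsilon=1/(10A)$, and take $U$ with $\eta=\epsilon/(16A)$. Consider
$$g_0=g_4=N,\quad g_1=\epsilon(N+4U),\quad g_2=\tfrac\epsilon2N+(4\epsilon+2A)U,\quad g_3=2d+\tfrac\epsilon8D.$$
All these functions are comparable to $N$, and
$$g_1-g_0\le-\tfrac12N,\qquad g_2-g_1=-\tfrac\epsilon2N+2AU,$$
$$g_3-g_2\le-\tfrac\epsilon4N,\qquad g_4-g_3\le-N+2D.$$
Let $g(z,t)$ be $4$-periodic in $t$ and affine on each $[i,i+1]$, with $g(\cdot,i)=g_i$. Whenever $N(z)>0$, one of the following holds:
$$g^\circ((z,t);(v,0))\le-c\ \text{ for a unit vector }v,\qquad\text{or}\qquad g^\circ((z,t);(0,1))\le-cN(z). \tag{9}$$
To see this, read $t$ modulo $4$. If $t\in[1,2]$ and $U(z)>0$, a direction of decrease for $U$ gives a derivative at most $3\epsilon-4\epsilon$. If $t\in[3,4]$ and $D(z)>0$, move $p$ towards $x$. In all other cases the four relations above give the second alternative.

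Apply Lemma 2.1 to $N$ to obtain $\sigma\asymp N$. With the functions of Lemma 2.2, put
$$b(z,\omega)=\chi(\omega)\,g(z,\theta(\omega))+(1-\chi(\omega))\,\sigma(z).$$
Then $b\asymp\sigma$, and $b$ is $C$-Lipschitz in $z$ and $C\sigma(z)$-Lipschitz in $\omega$. For a large constant $K$, let $\Psi$ be the $C^1$ function equal to $e^{Kt}$ for $t\le5$ and to $A_1\sqrt t+A_2$ for $t\ge5$. Where $\sigma(z)>0$, define
$$f(z,w)=\Psi(\Phi(\omega))\,b(z,\omega),\qquad\omega=w/\sigma(z).$$
On $\{|w|>2\sigma\}$ this equals $A_1\sqrt{\sigma^2+|w|^2}+A_2\sigma$, and we use the latter formula also where $\sigma=0$. Then $f\asymp N+|w|$. Outside its zero set, $f$ has bounded local Lipschitz constants, so $f$ is Lipschitz.

On $\{|w|>2\sigma\}$, shrinking $w$ gives slope at least $c$. Where $|\omega|\le2$, use $(z,\omega)$ as $C^1$ coordinates. A vector $(v,\xi/\sigma)$ in these coordinates has norm at most $C(|v|+|\xi|)$ in the original ones.

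If $|\nabla\Phi(\omega)|\ge c$, take $\xi=-\nabla\Phi/|\nabla\Phi|$. The derivative along $(0,\xi/\sigma)$ is at most $e^{K\Phi}(C-cK)\le-1$, once $K$ is large. Otherwise $\chi=1$ near $\omega$, and we use (9). In its first case take $(v,0)$. In its second case take $(0,\xi/\sigma)$, with $\xi$ from Lemma 2.2(ii). Either way the Clarke derivative is at most $-c$.

Thus $f$ has slope at least $c$ outside its zero set $\{(x,x,0):x\in Z_0\}$. Apply Lemma 2.1 and multiply by a constant. □

## 4. From Inequalities to Equations

We next replace $\rho$ by a mapping with uniformly surjective derivative. The main point is that a saddle with infinitely many ascending and descending directions can be removed with uniform bounds. On $\mathcal V=\ell_2\times\ell_2$ write $v=(u,y)$ and $q(v)=|u|^2-|y|^2$.

**LEMMA 4.1.** *There is a $C^\infty$ function $\tilde q$ on $\mathcal V$, with bounded second derivative, such that $\tilde q=q$ for $|v|\ge1/10$ and*
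$$|\nabla\tilde q(v)|\ge c(1+|v|),\qquad|\tilde q-q|\le\tfrac1{10},\qquad|\langle\nabla\tilde q(v),v\rangle-2\tilde q(v)|\le\tfrac1{10}.$$

*Proof.* By Lemma 2.2(ii) and (iii), for a small $t>0$ the field $\frac12\nabla\Phi-t\chi\nabla\theta$ has norm bounded below. It equals the identity outside $B(0,2)$. After rescaling, we obtain a smooth $P:\ell_2\to\ell_2$ with bounded derivatives such that $|P|\ge1$ everywhere and $P(p)=p$ for $|p|\ge R_0$.

For $z=(p,x)\in\ell_2\times\ell_2$ put
$$q_0(z)=2|x-p|^2-|x|^2,\qquad Q(z)=|x-Pp|^2.$$
Let $\varphi(x)$ be smooth and radially nonincreasing, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/2$. Then $\varphi\le4Q$. Consider $g=q_0+\beta Q+\alpha\varphi$ with $\alpha,\beta\ge0$. At points where $|\nabla g|\le1/4$ we have the following two facts.

(a) If $\alpha=0$, then $Q\le C_1(1+\beta)^{-2}$. For $|p|\le R_0$ this follows from $\frac12\nabla_xg=(1+\beta)(x-Pp)+Pp-2p$. For $|p|>R_0$ it follows from $\nabla_pg=2(2+\beta)(p-x)$.

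(b) If $\beta=0$, then $\varphi(x)=1$. Indeed $|\nabla_pg+\nabla_xg|=|-2x+\alpha\nabla\varphi|\ge2|x|$.

Put $L=4(C_1+1)$. Let $(\beta(t),\alpha(t))$ run smoothly, with period $1$, around the triangle
$$(0,0)\to(L,0)\to(0,L/4)\to(0,0),$$
pausing at each vertex. Define $l(t)$ to be $C_1\beta'(1+\beta)^{-2}$, $0$ and $\alpha'$ on the three sides respectively. By (a), the inequality $\varphi\le4Q$, and (b), we have $\partial_tg\le l(t)$ wherever $|\nabla_zg|\le1/4$. Moreover $\int_0^1l\le C_1-L/4=-1$. Let $m$ be a periodic function with $m'=\int_0^1l-l$.

For large $|z|$ we have $|\nabla_zg|\ge c|z|$, uniformly for $0\le\alpha,\beta\le L$. If $|p|\le R_0$, use $\nabla_xg$ to see this; otherwise use $\nabla_pg$ and $\nabla_pg+\nabla_xg$. Take a cutoff $\zeta$ with bounded support, equal to $1$ on a large ball, and with $|z||\nabla\zeta|$ small. Put
$$g_*(z,t)=q_0+\zeta\,(\beta Q+\alpha\varphi+m).$$
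The bracket is $O(1+|z|^2)$, so $|\nabla_zg_*|>1/4$ outside the ball where $\zeta=1$. Therefore, everywhere,
$$|\nabla_zg_*|>1/4\quad\text{or}\quad\partial_tg_*\le-1. \tag{10}$$
The difference $g_*-q_0$ has bounded support in $z$ and bounded derivatives.

Now set
$$\hat g(z,w)=q_0(z)+K\Phi(w)-K+\chi(w)\big(g_*(z,\theta(w))-q_0(z)\big).$$
Where $|\nabla\Phi|\ge c$, we have $|\nabla_w\hat g|\ge1$ for large $K$. Elsewhere $\chi=1$ locally. There (10) and Lemma 2.2(ii) give $|\nabla_z\hat g|>1/4$ or $\langle\nabla_w\hat g,\xi\rangle\le-1/2$.

The difference $\hat g-q_0-K|w|^2$ is bounded, has bounded derivatives, and vanishes for $|w|\ge2$. Cut it off in $z$, so far out that $\nabla q_0$ dominates the resulting errors. We obtain a function whose gradient is bounded below and which equals $q_0+K|w|^2$ outside a bounded set. This quadratic form is linearly equivalent to $q$. After that change of variables, the rescaling $\tilde q(v)\mapsto t^2\tilde q(v/t)$ with small $t$ gives the stated bounds. □

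**LEMMA 4.2.** *There is a Lipschitz mapping $G(\mu,t,v)$ from $\mathbb R\times\mathbb R\times\mathcal V$ to $\mathbb R\times\ell_2$, even in $t$ and $C^\infty$ outside the origin, with the following properties. Its partial derivatives with respect to $(t,v)$ are uniformly surjective outside the origin, and $G(0,t,v)=0$ if and only if $(t,v)=0$.*

*Proof.* The field $\nabla\tilde q/|\nabla\tilde q|^2$ is bounded, and its derivative is $O((1+|v|)^{-2})$. Its time-$2$ map $\Theta$ is therefore a bi-Lipschitz diffeomorphism with
$$\tilde q\circ\Theta=\tilde q+2,\qquad|\Theta(v)-v|\le C,\qquad|\Theta'(v)v-v|\le C.$$
Write $\Theta(v)=(\bar u,\bar y)$. For a small $\tau>0$ put
$$\Xi(\mu,t,v)=\big(\mu,\ t^2+\tilde q(v),\ \tau\bar y\big),\qquad\Sigma=\{|\Xi|=1\}.$$
The set $\{|\Xi|\le1\}$ contains a ball about $0$. It is bounded, because on it first $y$, and then $t^2+|u|^2$, are bounded. At $\zeta\in\Sigma$,
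$$\langle\Xi(\zeta),\Xi'(\zeta)\zeta\rangle\ge1-\tfrac1{10}-C\tau\ge\tfrac12.$$
So every ray from $0$ meets $\Sigma$ exactly once. The function $s(\zeta)>0$ defined by $\zeta/s(\zeta)\in\Sigma$ is smooth, has bounded gradient, and satisfies $s(\zeta)\asymp|\zeta|$.

The derivatives $\Xi'$ are uniformly surjective on $\Sigma$. Indeed, in the coordinates $(\mu,t,\bar u,\bar y)$ the middle component of $\Xi$ is $t^2+\tilde q(\bar u,\bar y)-2$, and it is at least $-1$ on $\Sigma$. Hence either $|t|\ge1/2$ or $\tilde q(\bar u,\bar y)\ge3/4$. In the second case $|\bar u|\ge1/2$ and $\tilde q=q$ nearby. In both cases the gradient of this component with respect to $(t,\bar u)$ has norm at least $1$.

Define $G$ by
$$(\mu,G(\zeta))=s(\zeta)\,\Xi(\zeta/s(\zeta)),\qquad\zeta=(\mu,t,v),$$
with $G(0)=0$. The mapping on the right is positively homogeneous, Lipschitz and even in $t$, and its norm is $s(\zeta)$. At $\zeta\in\Sigma$ its derivative sends $\zeta$ to $\Xi(\zeta)$. It agrees with $\Xi'(\zeta)$ on the tangent space of $\Sigma$, which is $\Xi'(\zeta)^{-1}(\Xi(\zeta)^\perp)$. So its derivatives are uniformly surjective. A preimage of a vector $(0,\eta)$ has zero $\mu$-component, which gives the assertion on partial derivatives. □

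**THEOREM 4.1.** *Every Polish absolute retract has a closed copy $Z$ in a Hilbert space $E$ for which there is a Lipschitz mapping $f:\mathbb R\times E\to\ell_2$ such that:*

(i) *$f(0,a)=0$ if and only if $a\in Z$;*

(ii) *outside $\{0\}\times Z$, the mapping $f$ is $C^1$ and the derivatives $\partial_af$ are uniformly surjective.*

*Proof.* Take $\rho$ from Theorem 3.1. For $a=(x,v)$ put $f(\mu,a)=G(\mu,\rho(x),v)$, and let $Z=\{\rho=0\}\times\{0\}$. Then (i) holds. Where $\rho>0$, (ii) follows from $|\nabla\rho|\ge1$.

Near a point with $\rho(x)=0$ and $(\mu,v)\neq0$, evenness gives $f=G(\mu,0,v)+O(\rho^2)$ and $\partial_tG=O(\rho)$. So $f$ is $C^1$ there. At such a point $\partial_tG=0$, and hence $\partial_vG$ alone is surjective, with the same bound. □

## 5. Solution Sets of Hadamard Smooth Equations

We can now state the main result.

**THEOREM 5.1.** *For a topological space $Z$ the following are equivalent:*

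(i) *$Z$ is a Polish absolute retract;*

(ii) *$Z$ is homeomorphic to $F^{-1}(0)$ for a regular mapping $F:\ell_2\to\ell_2$;*

(iii) *$Z$ is homeomorphic to $F^{-1}(0)$ for a Lipschitz, Hadamard smooth mapping $F:\ell_2\to\ell_2$ with uniformly surjective derivatives.*

*In* (ii)*, the norms $\|F'(x)\|$ and $\|F'(x)^{-1}\|$ can be bounded by a constant independent of $Z$.*

The mapping $f(0,\cdot)$ of Theorem 4.1 need not be differentiable on $Z$, and its derivative may have a kernel. We remove these two defects in turn.

Call a field $P(z)$ of orthogonal projections *admissible for* a closed set $\Delta$ if it vanishes on $\Delta$, is norm continuous outside $\Delta$, and is strongly continuous everywhere.

**PROPOSITION 5.1.** *Every Polish absolute retract is homeomorphic to the zero set $Z^\sharp$ of a Lipschitz, Hadamard smooth mapping $F_0$ between Hilbert spaces whose derivatives are uniformly surjective and whose projections onto $\ker F_0'(z)$ are admissible for $Z^\sharp$.*

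*Proof.* Take $E,Z,f$ from Theorem 4.1. Let $\varrho$ be a positive multiple of $|f(0,\cdot)|$ which is $1$-Lipschitz. Put $X=E\times K$, where $K=\bigoplus_{n\ge1}K_n$ and $K_n=\ell_2$. For a small absolute $\varepsilon>0$ set
$$\varepsilon_n=\varepsilon^n,\qquad\lambda_1=1,\qquad\lambda_{n+1}=\varepsilon_n^3\lambda_n.$$
We use the norms $|(a,e)|_n=|(4^na,e)|$ and the decreasing closed sets
$$D_n=\{(a,e):4^n\varrho(a)\le2\lambda_n,\ |e|\le2\lambda_n\}.$$

*Step 1: changes of variables.* Fix a smooth $\omega:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$\chi_n(a,e)=\omega\Big(\frac{4^n\varrho(a)}{\lambda_n}\Big)\,\omega\Big(\frac{|e|}{\lambda_n}\Big),\qquad\gamma_n(a)=\varepsilon_n\lambda_n\,\kappa\Big(\frac{4^na}{\varepsilon_n\lambda_n}\Big)\in K_n.$$
Then $\gamma_n'(a)=4^nJ_n(a)$, where $J_n(a)$ is an isometric embedding. Define
$$A_n(a,e)=\big(a,\ e-\chi_n(a,e)\gamma_n(a)\big),$$
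$$B_n(a,e)=\Big(a+4^{-n}\chi_n(a,e)\,\omega\Big(\frac{|e_n|}{\varepsilon_n^2\lambda_n}\Big)J_n(a)^*e_n,\ e\Big).$$
In the coordinates $(4^na,e)$,
$$A_n'=\begin{pmatrix}I&0\\-\chi_nJ_n&I\end{pmatrix}+O(\varepsilon_n),\qquad B_n'=\begin{pmatrix}I&M_n\\0&I\end{pmatrix}+O(\varepsilon_n), \tag{11}$$
where $\|M_n\|\le C$ and $M_n$ acts only on the block $K_n$. Each of $A_n,B_n$ fixes one variable and perturbs the other by a contraction. So $\Theta_n=B_n\circ A_n$ is a $C^1$ diffeomorphism, uniformly bi-Lipschitz for $|\cdot|_n$. It changes only $a$ and $e_n$. It is the identity outside $D_n$, and hence maps $D_n$ onto itself.

Suppose $\Theta_n(a,e)=(\tilde a,\tilde e)\in D_{n+1}$. Then
$$|\tilde e|\le2\varepsilon_n^3\lambda_n,\qquad4^n|\tilde a-a|\le|\tilde e|,\qquad|e-\tilde e|\le\varepsilon_n\lambda_n.$$
It follows that all cutoffs in $A_n$ and $B_n$ equal $1$ near the points where they are evaluated. We then call the step *full*.

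For $z\in X$ put $z_0=z$ and $z_n=\Theta_n(z_{n-1})$. Let $N=N(z)$ be the first $n\ge0$ with $z_n\notin D_{n+1}$, and let $Z^\sharp=\{N=\infty\}$. The steps $1\le n<N$ are full.

If $N=\infty$, the block $e_n$ of $z_n$ is not changed by later steps and has norm at most $2\lambda_m$ for all $m>n$. So it is zero, and $a$ never moves. It follows that
$$Z^\sharp=\{(a,(\gamma_n(a))_{n\ge1}):a\in Z\}.$$
For the reverse inclusion, note that at a point of this graph each step erases one block, and $z_n$ lies in the interior of $D_{n+1}$. Thus $Z^\sharp$ is a closed copy of $Z$, and $N(z)\to\infty$ as $z$ tends to a point of $Z^\sharp$.

Outside $Z^\sharp$ put $\Theta(z)=z_N$. Near $z$ this mapping equals $\Theta_N\circ\dots\circ\Theta_1$. We have $\Theta(z)\notin D_{N+1}$, and $\Theta(z)\in D_N$ if $N\ge1$.

*Step 2: derivatives.* Let $\xi=(\xi_0,\xi_1,\dots)\in X$, with $\xi_0\in E$. In the image of $\xi$ under the derivative of the first $n$ steps, denote the $E$-component by $4^{-n}\alpha_n$ and the $K_n$-component by $\zeta_n$. Then $\alpha_0=\xi_0$. At a full step,
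$$\zeta_n=\xi_n-4J_n\alpha_{n-1},\qquad\alpha_n=4(I+R_n)\alpha_{n-1}+J_n^*\zeta_n=J_n^*\xi_n+4R_n\alpha_{n-1}.$$
Here $R_n$ comes from differentiating $J_n^*$, and $\|R_n\|\le C\varepsilon_n\le1/8$. Hence
$$|\alpha_n|\le|\xi_n|+\tfrac12|\alpha_{n-1}|,\qquad|\alpha_{n-1}|\le\tfrac13(|\alpha_n|+|\zeta_n|). \tag{12}$$
Summing geometric series in each direction gives, for $m<N$,
$$|\alpha_m|^2+\sum_{n=1}^m|\zeta_n|^2\asymp\sum_{n=0}^m|\xi_n|^2. \tag{13}$$
Using (11) for the last step, we conclude that outside $Z^\sharp$ the operator $\Theta'(z)$ is bijective and
$$|\Theta'(z)\xi|_N\asymp|\xi|. \tag{14}$$

On $Z^\sharp$ put $T(z)\xi=(\zeta_n)_{n\ge1}\in K$. By (12), $\alpha_m\to0$, so $|T(z)\xi|\asymp|\xi|$ by (13). Any $\zeta$ supported in the first $m$ blocks is attained: put $\alpha_m=0$, solve the recursion backwards, and take $\xi_n=0$ for $n>m$. So $T(z)$ is bijective.

Suppose $\xi$ has finitely many nonzero blocks. Then $|\alpha_n|+|\zeta_n|\le C_\xi2^{-n}$ for $1\le n<N$, uniformly in $z$. For large finite $N$, (11) shows that the last step changes the vector by $O_\xi(2^{-N}+\varepsilon_N)$ in the norm $|\cdot|_N$. Each $\zeta_n$ is continuous in $z$. Therefore $T$ is strongly continuous on $Z^\sharp$. Moreover, as $z\to z^\sharp\in Z^\sharp$ from outside $Z^\sharp$,
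$$\Theta'(z)\xi=(4^{-N}\alpha,\zeta)\quad\text{with }\alpha\to0,\ \ \zeta\to T(z^\sharp)\xi. \tag{15}$$
By (14), this extends to every $\xi\in X$.

*Step 3: the target space.* Choose a smooth nonincreasing $\nu:(0,\infty)\to[1,\infty)$ with $\nu(\lambda_n)=n$ and
$$\sigma|\nu'(\sigma)|\le\frac{C}{n\log(1/\varepsilon)}\quad\text{on }[\lambda_{n+1},\lambda_n].$$
Define surjective isometries $O_t:\ell_2\times K\to K$ by
$$O_n(\eta,e)=(e_1,\dots,e_{n-1},(-1)^n\eta,e_n,e_{n+1},\dots)$$
at integers $n\ge1$. For $n\le t\le n+1$, rotate the $n$th and $(n+1)$st places smoothly through a right angle, pausing at both ends. Then $t\mapsto O_t$ is $C^1$ with bounded derivative, and $O_t(0,e)\to e$ as $t\to\infty$.

For $(\eta,e)\ne0$, let $\sigma>0$ be the unique solution of $\sigma=|(4^{\nu(\sigma)}\eta,e)|$, and put
$$\Gamma(\eta,e)=O_{\nu(\sigma)}\big(4^{\nu(\sigma)}\eta,\,e\big).$$
Then $|\Gamma|=\sigma$. Implicit differentiation gives
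$$\Gamma'=O_{\nu(\sigma)}\,(I+R)\operatorname{diag}(4^{\nu(\sigma)}I,\,I),\qquad\|R\|\le C\sigma|\nu'(\sigma)|. \tag{16}$$
So $\|R\|\le1/2$ for small $\varepsilon$, and $\|R\|\to0$ as $\sigma\to0$.

*Step 4: the mapping $F_0$.* Let $\mu(e)=|e|^2/(1+|e|^2)$. Put $F_0=0$ on $Z^\sharp$. Elsewhere put
$$F_0(z)=\Gamma(\eta,e),\qquad\text{where }(a,e)=\Theta(z),\quad\eta=f(\mu(e),a).$$
Since $(a,e)\notin Z\times\{0\}$, the mapping $F_0$ is $C^1$ and nonzero outside $Z^\sharp$.

We have $4^N\mu(e)\le C|e|$, and hence $4^N|\eta|+|e|\asymp4^N\varrho(a)+|e|$. The right side is at least $\lambda_{N+1}/2$, and at most $4\lambda_N$ if $N\ge1$. The definition of $\sigma$ and the monotonicity of $\nu$ now give $\sigma\ge c\lambda_{N+1}$, and $\sigma\le C\lambda_N$ if $N\ge1$. Thus $F_0$ is continuous and $|\nu(\sigma)-N|\le C$.

In the coordinates $(4^Na,e)$ and $(4^N\eta,e)$, the derivative of $(a,e)\mapsto(\eta,e)$ is
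$$\begin{pmatrix}\partial_af&4^N\partial_\mu f\,\mu'(e)\\0&I\end{pmatrix}.$$
Its upper right entry is bounded and tends to $0$ as $N\to\infty$. Together with (14) and (16), this shows that the derivatives $F_0'$ are bounded and uniformly surjective outside $Z^\sharp$. By (15), they tend strongly to $T(z^\sharp)$ as $z\to z^\sharp\in Z^\sharp$.

Let $L(z)$ equal $F_0'(z)$ outside $Z^\sharp$ and $T(z)$ on it. Then $L$ is bounded and strongly continuous. A line whose direction $\xi$ has finitely many nonzero blocks meets $Z^\sharp$ at most once, since every $\gamma_n$ is injective. Hence
$$F_0(z+\xi)-F_0(z)=\int_0^1L(z+t\xi)\xi\,dt$$
for such $\xi$, and by continuity for all $\xi$. So $F_0$ is Lipschitz and Hadamard smooth, with derivative $L$.

Finally, the projection onto $\ker F_0'(z)$ vanishes on $Z^\sharp$ and is norm continuous outside it. If $z\notin Z^\sharp$ and $F_0'(z)\xi=0$, then $\zeta_n=0$ for $1\le n<N$. By (12) and (13), $|\xi_n|\le C3^{n-N}|\xi|$ for $0\le n<N$. So these projections tend strongly to $0$ as $N\to\infty$, which proves admissibility. □

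The kernels are removed with a version of Nash's spirals.

**LEMMA 5.1.** *Let $W=W_1\times W_2$ be a Hilbert space, with projection $\pi$ onto $W_2$. Let $P(w)$, $w\in W$, be projections in $W_2$ that are admissible for a nonempty closed set $\Delta\subset W$. For each $\delta>0$ there are a Lipschitz, Hadamard smooth $g:W\to\ell_2$ and operators $J(w):W_2\to\ell_2$ such that*
$$g|_\Delta=0,\qquad|g|\le\delta,\qquad\|g'-J\pi\|\le\delta,\qquad J^*J=P,$$
*and the projections $JJ^*$ are admissible for $\Delta$.*

*Proof.* Put $\epsilon(w)=\delta\min(1,d(w,\Delta)^2)$. Choose functions $\varphi_j$ with $\sum\varphi_j^2=1$ on $W\setminus\Delta$, as in Section 2, and constant projections $P_j$. We can arrange that each $\operatorname{supp}\varphi_j$ is at positive distance from $\Delta$ and that $\|P-P_j\|\le\epsilon/2$ on it. Take $t_j>0$ with
$$t_j(1+\operatorname{Lip}\varphi_j)\le2^{-j-1}\inf_{\operatorname{supp}\varphi_j}\epsilon.$$
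Define, with values in $\bigoplus_j\ell_2\cong\ell_2$,
$$g(w)=\big(t_j\varphi_j(w)\,\kappa(P_j\pi w/t_j)\big)_j,\qquad J(w)=\big(\varphi_j(w)\,\kappa'(P_j\pi w/t_j)P(w)\big)_j.$$
Both vanish on $\Delta$. We have $J^*J=P$ and $|g|\le\epsilon$, and $\|g'-J\pi\|\le\epsilon$ outside $\Delta$. In particular $g$ has derivative $0$ on $\Delta$. Since $P$ tends strongly to $0$ at $\Delta$, so does $g'$.

The projections $JJ^*$ are norm continuous outside $\Delta$. For $w$ near $\Delta$, the range of $J(w)$ is orthogonal to any prescribed finite number of blocks. Hence $JJ^*$ tends strongly to $0$ at $\Delta$. □

*Proof of Theorem 5.1.* Clearly (ii) implies (iii), and (iii) implies (i) by Proposition 2.1. Assume (i). Take $F_0:X_0\to K$ and $Z^\sharp$ from Proposition 5.1, and let $P_0$ be the projections onto $\ker F_0'$. Fix $\delta_n>0$ with small sum, and put $X_n=\ell_2$ for $n\ge1$.

Apply Lemma 5.1 inductively on $X_0\times\dots\times X_{n-1}$, to the projections $P_{n-1}$ in $X_{n-1}$, the closed set $\{x_0\in Z^\sharp\}$ and the number $\delta_n$. This gives mappings $g_n$ into $X_n$ and partial isometries $J_n:X_{n-1}\to X_n$ with $J_n^*J_n=P_{n-1}$. Put $P_n=J_nJ_n^*$ for the next step. On $\bigoplus_{n\ge0}X_n$ define
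$$F(x)=\Big(F_0(x_0),\ \big(x_n-2g_n(x_0,\dots,x_{n-1})\big)_{n\ge1}\Big).$$
Its zero set is $Z^\sharp\times\{0\}$.

The derivative of the $n$th component in a direction $\xi$ has norm at most $|\xi_n|+2|\xi_{n-1}|+2\delta_n|\xi|$. These bounds are square summable and independent of $x$. So $F$ is Lipschitz and Hadamard smooth. Its derivative is within $2\sum\delta_n$ of the operator
$$L\xi=\Big(F_0'(x_0)\xi_0,\ (\xi_n-2J_n\xi_{n-1})_{n\ge1}\Big).$$

Split each $X_n$ into the kernel and the range of $P_n$. Then $L$ is the orthogonal sum of two operators. The first consists of $F_0'(x_0)$ on $(\ker F_0'(x_0))^\perp$ and the identity on $\ker P_n$ for $n\ge1$. It is invertible with a uniform bound. The second maps $\bigoplus_{n\ge0}P_nX_n$ to $\bigoplus_{n\ge1}P_nX_n$, and it is a contraction minus twice the surjective isometry $\xi\mapsto(J_n\xi_{n-1})_{n\ge1}$. So it has an inverse of norm at most $1$.

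Hence $F$ is regular when $\sum\delta_n$ is small enough. Its domain and target are isometric to $\ell_2$. None of the bounds on derivatives and their inverses in the construction depends on $Z$. □

## 6. Applications

The classification carries over to other smooth spaces, for instance to $L^p(0,1)$ with $1<p<\infty$.

**COROLLARY 6.1.** *Let $X$ be a separable Banach space with a complemented subspace isomorphic to $\ell_2$. Up to homeomorphism, the zero sets of regular mappings $X\to X$ are exactly the Polish absolute retracts.*

*Proof.* Necessity is Proposition 2.1. For sufficiency, write $X\cong\ell_2\times X_1$ and take the product of the mapping in Theorem 5.1 with the identity of $X_1$. □

Consider finally the constrained problem
$$\text{minimize }\langle x^*,x\rangle\quad\text{subject to}\quad F(x)=0. \tag{17}$$
For regular $F$, the usual constraint qualification holds uniformly. Nevertheless, (17) can reproduce any bounded continuous objective on any Polish absolute retract, and the multiplier rule excludes no feasible point.

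**COROLLARY 6.2.** *Let $Z$ be a Polish absolute retract and $\phi:Z\to\mathbb R$ a bounded continuous function. There are a regular $F:\ell_2\to\ell_2$, a vector $x^*$ and a homeomorphism $\iota:Z\to F^{-1}(0)$ with $\langle x^*,\iota(z)\rangle=\phi(z)$ for all $z\in Z$. Every feasible point $x$ of* (17) *satisfies $x^*+F'(x)^*y^*=0$ with a unique multiplier $y^*$.*

*Proof.* We may assume $|\phi|\le1$. In Lemma 3.1, add $\phi$ as a further coordinate of $j$ and of each $j_n$. The set $S$ remains nowhere dense and of diameter less than $4$, so the proof is unchanged. Every later step replaces the current copy of $Z$ by a graph over it. The added coordinate is therefore a bounded linear functional on the final space. The last assertion holds because $F'(x)^*$ is bijective. □
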